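\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\dist}{dist}

\title{Boundary-Corrected Block Preconditioning for Shifted Boundary Method Discretisations of the Stokes Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Shifted Boundary Method (SBM) imposes boundary conditions on a surrogate boundary whose distance from the true one is, in general, comparable to the mesh size $h$. The existing convergence theorem for block-preconditioned GMRES on SBM--Stokes systems needs this distance to be $o(h)$ and the velocity block to be coercive. We remove both requirements, without changing the discretisation, by following a damped block upper-triangular step with one correction concentrated at the boundary. On quasi-uniform affine meshes around Lipschitz obstacles, a correction on a fixed number of cell layers gives mesh-independent field-of-values bounds whenever the discrete problem is uniformly stable. On uniform Cartesian grids with an inf-sup stable element pair, invertibility suffices. The bounds then depend on the pair alone, for every geometry, shift and penalty, provided that the polynomial degree of the correction grows logarithmically with $1/h$ and with the conditioning. We also prove that coercivity fails on all sufficiently fine Cartesian grids around a disc, for every velocity degree $k\ge2$ and every fixed penalty multiplier. For large $k$, the uncorrected preconditioner violates the field-of-values bound in the energy inner product on these grids.
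\end{abstract}

\maketitle

\section{Introduction}

Unfitted finite element methods avoid the construction of a mesh that follows the geometry. The Shifted Boundary Method (SBM) \cite{MS} works on whole cells of a background mesh and transfers the boundary condition to their surrogate boundary by extrapolation along a shift vector $\bd$. No cut cell has to be integrated, but the matrix loses its symmetry. The stability theory for the Stokes problem \cite{ACS} and for high-order elements \cite{ACShigh} treats the extrapolation as a perturbation, and so requires $|\bd|$ to be small compared with the mesh size $h$.

For body-fitted Stokes systems, block-triangular preconditioners with a pressure mass matrix give mesh-independent GMRES convergence through field-of-values (FOV) bounds \cite{KS,LW}. Chen and Greif \cite{CG} allow the origin to lie in the field of values, but need a small skew-symmetric part. Among unfitted methods, subspace splittings are available for CutFEM \cite{GR}, deflation for immersed elements \cite{Voet}, and patch-based multigrid for the SBM--Poisson problem \cite{shy}.

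The closest work, and to our knowledge the only convergence theorem for SBM--Stokes systems, is due to Wichrowski and Ajith \cite[Theorem~1]{WA}. They prove uniform FOV bounds for the block upper-triangular preconditioner on sufficiently fine meshes. Their hypotheses are $|\bd|\le Ch^{1+\zeta}$ with $\zeta>0$, and uniform coercivity and inf-sup conditions for the shifted forms. Refining a Cartesian grid does not make $|\bd|/h$ small, however, and their cubic Taylor--Hood computations with three discs fail to converge on the finest grids.

This work treats shifts that are not small. We keep the discretisation and the block structure of \cite{WA} and add one boundary correction. The velocity block of the preconditioner may be a symmetric positive-definite energy matrix, or the SBM block if that block is itself stable (Theorem~\ref{thm:strip}) or invertible (Theorem~\ref{thm:grid}). We prove three results.
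\begin{itemize}
\item On quasi-uniform affine meshes that satisfy a Hardy inequality, uniform stability of the discrete problem implies uniform FOV bounds (Theorem~\ref{thm:strip}). The correction acts on a fixed number of cell layers. Uniform stability follows from the hypotheses of \cite{WA}, and it is necessary for such bounds whenever the inverse of the preconditioner is uniformly bounded.
\item On uniform Cartesian grids, every invertible SBM--Stokes system has the GMRES reduction factor $1-\beta^2/16$, where $\beta$ is the inf-sup constant of the element pair on the infinite grid (Theorem~\ref{thm:grid}). The mesh need not resolve the geometry. For Lipschitz obstacles in $\mathbb{R}^n$ the correction space has dimension $O(h^{1-n}\log\kappa)$, where $\kappa$ bounds $1/h$ and the conditioning.
\item Around a disc, both hypotheses of \cite{WA} fail under Cartesian refinement, for every velocity degree $k\ge2$ and every fixed penalty multiplier. For large $k$ the FOV bound for the uncorrected preconditioner fails too, even in the energy inner product (Propositions~\ref{prop:coercive} and~\ref{prop:fov}).
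\end{itemize}

Several ingredients have a long history. Additional work near the boundary is Brandt's device for recovering the interior efficiency of multigrid \cite{Brandt}. Reducing an irregular problem to a regular one and a boundary problem is the capacitance matrix idea \cite{BDGG}, recently developed for staggered Stokes schemes in \cite{YX}. We also use the weight conjugation of Combes and Thomas \cite{CT}, discrete dual norms as in \cite{BLP}, interior estimates for difference operators in the manner of \cite{TW}, and their iteration as in \cite{BH}. Our second correction space is a lattice counterpart of the boundary concentrated spaces of Khoromskij and Melenk \cite{KM}.

Section~\ref{sec:method} formulates the method and proves the two theorems. Section~\ref{sec:impl} explains how the corrections are computed. Section~\ref{sec:disc} analyses the circular obstacle, and Section~\ref{sec:concl} concludes.

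\section{Method formulation}\label{sec:method}

\subsection{SBM for the Stokes equations}

Let $\Omega_0\subset\mathbb{R}^n$, $n\in\{2,3\}$, be a Lipschitz polytope containing the fluid domain $\Omega$. We consider the Stokes problem with unit viscosity and Dirichlet data on the embedded boundary $\Gamma=\partial\Omega\cap\Omega_0$. Each wall of $\Omega_0$ carries a strongly imposed Dirichlet condition or the natural condition.

The background mesh of $\Omega_0$ is conforming and shape regular. It consists of affine simplices or parallelepipeds with diameters between $ch$ and $2h$. Some cells, but not all, are \emph{active}. The interior of their union is $\Omega'$, and the faces between active and inactive cells form the surrogate boundary $\Gamma'$, with outward normal $\bn'$.

The spaces $V_h$ and $Q_h$ are the restrictions to $\Omega'$ of a continuous Lagrange velocity space of degree $k$ and of a continuous or discontinuous piecewise polynomial pressure space. We use nodal bases, scaled by $h^{1-n/2}$ for the velocity and by $h^{-n/2}$ for the pressure, and identify functions with coefficient vectors. The Euclidean and spectral norms are written $|\cdot|$. For functions, $\|\cdot\|$ is the $L^2$ norm.

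Let $\nabla_s$ be the symmetric gradient $\varepsilon$ or $\frac12\nabla$, and set
\[
a^\circ(\bu,\bv)=(2\nabla_s\bu,\nabla\bv)_{\Omega'},\qquad b^\circ(\bv,q)=-(q,\nabla\cdot\bv)_{\Omega'} .
\]
Write $\bu^F$ for the cell polynomial of $\bu$ evaluated at $\mathbf{x}+\bd(\mathbf{x})$, and $\bv^T=\bv+(\nabla\bv)\bd$. With $\langle\cdot,\cdot\rangle$ the $L^2(\Gamma')$ product and $\alpha$ the penalty, the forms of \cite{WA} are
\begin{equation}\label{eq:forms}
\begin{aligned}
a(\bu,\bv)&=a^\circ(\bu,\bv)-\langle2(\nabla_s\bu)\bn',\bv\rangle-\langle2(\nabla_s\bv)\bn',\bu^F\rangle+\alpha\langle\bu^F,\bv^T\rangle,\\
b_1(\bv,q)&=b^\circ(\bv,q)+\langle\bv\cdot\bn',q\rangle,\qquad b_2(\bv,q)=b^\circ(\bv,q)+\langle\bv^F\cdot\bn',q\rangle .
\end{aligned}
\end{equation}
We denote their matrices by the corresponding capitals, and the pressure mass matrix by $M$.

A \emph{boundary matrix} is any sum of element matrices belonging to active cells that meet $\Gamma'$. Our two theorems use \eqref{eq:forms} only through the fact that $A-A^\circ$, $B_1-B^\circ$ and $B_2-B^\circ$ are boundary matrices. Other cellwise extensions and boundary penalties are therefore covered as well.

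To measure residuals, fix a symmetric positive-definite $A_0$ such that $A_0-A^\circ$ is a boundary matrix. One choice is the symmetric part $A_s$ of $A$, as in \cite{WA}, if it is positive definite. A choice that always exists is the \emph{energy matrix}, defined by
\begin{equation}\label{eq:energy}
\|\bv\|_{A_0}^2=a^\circ(\bv,\bv)+h^{-1}\|\bv\|_{\Gamma'}^2 .
\end{equation}
Put $H=\operatorname{diag}(A_0,M)$ and $\cH=H^{-1}$. Solutions carry the norm $\|x\|_H=(x^THx)^{1/2}$ and residuals the dual norm $\|r\|_\cH$. For a matrix $\cT$ mapping solutions to residuals, $\|\cT\|$ and $\|\cT^{-1}\|$ are the induced norms.

\subsection{Block preconditioners}

The system matrix and the block preconditioner are
\[
\cA=\begin{bmatrix}A&B_1^T\\B_2&0\end{bmatrix},\qquad
\cP=\begin{bmatrix}A_P&B_1^T\\0&-M\end{bmatrix},\qquad A_P\in\{A,A_0\}.
\]
The choice $A_P=A$ is the preconditioner of \cite{WA}. We apply $\cP^{-1}$ with a damping factor $\omega$ and pass the remaining residual to a linear correction $\cC_m$:
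\begin{equation}\label{eq:prec}
\cP_m^{-1}=\omega\cP^{-1}+\cC_m\,(I-\omega\cA\cP^{-1}).
\end{equation}
For two choices of $\cC_m$ we will prove that
\begin{equation}\label{eq:contr}
\|I-\cA\cP_m^{-1}\|_\cH\le1-\gamma
\end{equation}
with $\gamma>0$ independent of $h$. This implies that \eqref{eq:prec} is invertible and that the FOV bounds
\begin{equation}\label{eq:fov}
\langle\cA\cP_m^{-1}r,r\rangle_\cH\ge\gamma\|r\|_\cH^2,\qquad\|\cA\cP_m^{-1}r\|_\cH\le2\|r\|_\cH
\end{equation}
hold for all $r$. Moreover, right-preconditioned GMRES in the $\cH$-inner product, restarted or not, reduces the residual by the factor $1-\gamma$ in every step. To see this, multiply the current residual polynomial by $1-z$.

Both proofs compare \eqref{eq:prec} with a symmetric problem. The next lemma is a contraction form of the classical estimate \cite{KS,LW}, written in orthonormal coordinates.

\begin{lemma}[symmetric core]\label{lem:core}
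Let $|B|\le C_b$ and $0<\omega\le\min\{\frac12,C_b^{-2}\}$. Let $z=[z_u;z_p]$ satisfy $|B^Tz_p|\ge\beta|z_p|$ with $0<\beta\le1$. Then
\[
g=z-\omega\begin{bmatrix}I&B^T\\B&0\end{bmatrix}\begin{bmatrix}I&B^T\\0&-I\end{bmatrix}^{-1}z
\qquad\text{satisfies}\qquad|g|^2\le(1-\omega\beta^2/2)\,|z|^2 .
\]
\end{lemma}

\begin{proof}
With $\phi=B^Tz_p$ we have $g=[(1-\omega)z_u;\ z_p-\omega B(z_u+\phi)]$. Since $2\phi^T(z_u+\phi)=|\phi|^2+|z_u+\phi|^2-|z_u|^2$,
\[
|g|^2\le(1-\omega+\omega^2)|z_u|^2+|z_p|^2-\omega|\phi|^2-\omega(1-\omega C_b^2)|z_u+\phi|^2
\le(1-\tfrac\omega2)|z_u|^2+(1-\omega\beta^2)|z_p|^2 .\qedhere
\]
\end{proof}

\subsection{Field-of-values analysis for stable discretisations}\label{sec:strip}

Let $\lambda=1+\dist(\cdot,\Gamma')/h$. This function varies by at most $2$ on a cell, and $\lambda\le3$ on cells that meet $\Gamma'$. The \emph{strip space} $W_m$ is spanned by the velocity and pressure basis functions whose nodes satisfy $\lambda\le m$. Let $\Pi$ be the $\cH$-orthogonal projection onto $HW_{m^2}$, and define
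\begin{equation}\label{eq:Cstrip}
\cC_mr=\operatorname*{argmin}_{w\in W_m}\|r-\Pi\cA w\|_\cH .
\end{equation}
This problem involves only the unknowns of $W_{m^2}$; see Section~\ref{sec:impl}.

\begin{assumption}[uniform stability]\label{ass:stable}
There are constants $C_H$ and $K\ge1$ such that
\begin{enumerate}
\item[(a)] $\|\nabla\bv\|+\|\bv/(h\lambda)\|\le C_H\|\bv\|_{A_0}$ for all $\bv\in V_h$;
\item[(b)] $\|\cA\|\le K$, $\|\cA^{-1}\|\le K$ and $\|\cP^{-1}\|\le K$.
\end{enumerate}
\end{assumption}

Part (a) is geometric. For the energy matrix it holds uniformly in $h$ if $\Omega$ is a fixed Lipschitz domain whose obstacles are compactly contained in $\Omega_0$, $\Omega'\subset\Omega$, and $\Gamma'$ lies within $c_dh$ of $\Gamma$ for some fixed $c_d$ of any size. Indeed, let $\bv^0$ be $\bv$ with its nodal values on $\Gamma'$ set to zero. Inverse estimates give
\[
\|\nabla(\bv-\bv^0)\|+h^{-1}\|\bv-\bv^0\|\le Ch^{-1/2}\|\bv\|_{\Gamma'} .
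\]
The zero extension of $\bv^0$ lies in $H^1(\Omega)^n$ and vanishes on $\Gamma$. Korn's inequality, and Hardy's inequality \cite[Theorem~1.4.4.4]{Grisvard} after a cut-off near $\partial\Omega_0$, give $\|\nabla\bv^0\|+\|\bv^0/\dist(\cdot,\Gamma)\|\le C\|\varepsilon(\bv^0)\|$. Finally, $\dist(\cdot,\Gamma)\le\max\{1,c_d\}h\lambda$.

Let $C_b$ be the continuity constant of $b_1$ in the norms of $A_0$ and $M$, and let $\beta_1$ be the smaller of $1$ and its inf-sup constant. Applying $\cA$ to $[0;q]$ shows that $C_b\le K$ and $\beta_1\ge1/K$. For the energy matrix, neither $C_b$ nor $\beta_1$ involves the shift or the penalty. If $A_P=A_0$, then $\|\cP^{-1}\|\le1+C_b$, so (b) is in effect a condition on $\cA$ alone.

\begin{lemma}[localisation]\label{lem:local}
Let Assumption~\ref{ass:stable} hold, let $\cT\in\{\cA,\cP,H\}$, and let $s\ge3$ and $t\ge2s$. If $\cT x$ vanishes at all nodes with $\lambda>s$, then
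\[
\min_{w\in W_t}\|x-w\|_H\le CK\,(s/t)^{\theta}\,\|\cT x\|_\cH,\qquad\theta=c/K .
\]
The constants $c,C>0$ depend only on $C_H$, the element pair and the mesh regularity.
\end{lemma}

\begin{proof}
\emph{Step 1: conjugation by a weight.} For $0<\theta\le1$ let $\psi=\max\{1,\lambda/s\}^\theta$, and let $D$ be the diagonal matrix of its nodal values. Since $\psi=1$ on cells meeting $\Gamma'$, conjugation by $D$ leaves boundary matrices unchanged.

On a cell $T$, fix one value $\psi_T$ of $\psi$. Then $|\psi/\psi_T-1|+|\psi_T/\psi-1|\le C\theta/\lambda$ on $T$. For any $\tilde x=[\bu;p]$ it follows that $D^{\pm1}\tilde x=\psi_T^{\pm1}(\tilde x+[\delta\bu;\delta p])$ on $T$, where, by inverse estimates,
\[
\|\nabla\delta\bu\|_T\le C\theta\|\bu/(h\lambda)\|_T,\qquad\|\delta p\|_T\le C\theta\|p\|_T .
\]
Insert $D^{-1}\tilde x$ and $D\tilde y$ into the volume forms of $\cT$. The factors $\psi_T^{\mp1}$ cancel on each cell. Summing over the cells and using (a) gives $\|D\cT D^{-1}-\cT\|\le C\theta$.

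Choose $\theta=c/K$ so that this is at most $1/(2K)$. By a Neumann series, the inverse of $D\cT D^{-1}$ has norm at most $2K$. The support condition gives $(D\cT D^{-1})Dx=D\cT x=\cT x$. Hence $\|Dx\|_H\le2K\|\cT x\|_\cH$.

\emph{Step 2: truncation.} Let $\chi=\min\{1,\max\{0,2\lambda/t-1\}\}$, and let $x'$ be $x$ multiplied nodally by $\chi$. Then $x-x'\in W_t$. Also, $x'$ is $Dx$ multiplied nodally by $\phi=\chi/\psi$. The function $\phi$ vanishes on cells meeting $\Gamma'$ and satisfies $|\phi|+h\lambda|\nabla\phi|\le C(s/t)^\theta$. The cellwise splitting of Step~1 and (a) therefore give $\|x'\|_H\le C(s/t)^\theta\|Dx\|_H$.
\end{proof}

\begin{theorem}[FOV bounds from stability alone]\label{thm:strip}
Let Assumption~\ref{ass:stable} hold, let $\omega=\min\{\frac12,C_b^{-2}\}$, and let $\cC_m$ be given by \eqref{eq:Cstrip}. There are $m_0$, $C$ and $\theta>0$, depending only on $K$, $C_H$, the element pair and the mesh regularity, such that for all $m\ge m_0$ the correction is well defined and
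\[
\|I-\cA\cP_m^{-1}\|_\cH\le(1-\omega\beta_1^2/2)^{1/2}+Cm^{-\theta}\le1-\omega\beta_1^2/8 .
\]
In particular, \eqref{eq:fov} holds with $\gamma=\omega\beta_1^2/8$ on a strip whose number of layers is independent of $h$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $K$, and $m\ge6$.

\emph{Step 1: the correction is almost optimal.} For $w\in W_m$, the vector $\cA w$ vanishes at nodes with $\lambda>m+2$. Lemma~\ref{lem:local}, with $\cT=H$, $x=H^{-1}\cA w$, $s=m+2$ and $t=m^2$, gives
\[
\|(I-\Pi)\cA w\|_\cH\le\epsilon\|\cA w\|_\cH,\qquad\epsilon=Cm^{-\theta}.
\]
Take $m_0$ so large that $\epsilon\le\frac12$. Then $\Pi\cA$ is injective on $W_m$, so $\cC_m$ is well defined and linear. The vector $\Pi\cA\cC_mr$ is an orthogonal projection of $r$, whence $\|\cA\cC_mr\|_\cH\le2\|r\|_\cH$. Let $\bar w$ minimise $\|r-\cA w\|_\cH$ over $W_m$, so that $\|\cA\bar w\|_\cH\le\|r\|_\cH$. Then
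\begin{equation}\label{eq:quasi}
\|r-\cA\cC_mr\|_\cH\le\|r-\Pi\cA\bar w\|_\cH+2\epsilon\|r\|_\cH\le\min_{w\in W_m}\|r-\cA w\|_\cH+3\epsilon\|r\|_\cH .
\end{equation}

\emph{Step 2: comparison with a symmetric problem.} Let $\|r\|_\cH=1$, $x_0=\omega\cP^{-1}r$ and $r_1=r-\cA x_0$. Define
\begin{equation}\label{eq:ref}
\cA_0=\begin{bmatrix}A_0&B_1^T\\B_1&0\end{bmatrix},\qquad\cP_0=\begin{bmatrix}A_0&B_1^T\\0&-M\end{bmatrix},\qquad y=\omega\cP_0^{-1}r .
\end{equation}
By Lemma~\ref{lem:core}, $\|r-\cA_0y\|_\cH\le(1-\omega\beta_1^2/2)^{1/2}$. Set $w_1=y-x_0$ and $w_2=\cA^{-1}(\cA_0-\cA)y$. Then
\[
r_1-\cA(w_1+w_2)=r-\cA_0y,\qquad\cP w_1=(\cP-\cP_0)y,\qquad\cA w_2=(\cA_0-\cA)y .
\]
Both $\cP-\cP_0$ and $\cA_0-\cA$ are boundary matrices of norm at most $C$, and $\|y\|_H\le C$. Lemma~\ref{lem:local} with $s=3$ and $t=m$ shows that $w_1$ and $w_2$ lie within $Cm^{-\theta}$ of $W_m$. Consequently
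\[
\min_{w\in W_m}\|r_1-\cA w\|_\cH\le(1-\omega\beta_1^2/2)^{1/2}+Cm^{-\theta}.
\]
Now apply \eqref{eq:quasi} to $r_1$, using $\|r_1\|_\cH\le1+K^2$ and $r-\cA\cP_m^{-1}r=r_1-\cA\cC_mr_1$. This proves the first inequality. The second follows after enlarging $m_0$, because the square root is at most $1-\omega\beta_1^2/4$ and $\omega\beta_1^2\ge1/(2K^4)$.
\end{proof}

\begin{remark}[necessity of stability]
If a preconditioner $\mathcal Q$ satisfies the lower bound in \eqref{eq:fov}, then $\|\cA^{-1}\|\le\|\mathcal Q^{-1}\|/\gamma$. Conversely, $\|\cP_m^{-1}\|\le2K$ in Theorem~\ref{thm:strip}. Thus, given (a) and a uniform bound on $\|\cA\|$, uniform stability is equivalent to the existence of a preconditioner with uniformly bounded inverse that satisfies \eqref{eq:fov} uniformly. In particular, (b) holds with $A_0=A_s$ and $A_P=A$ in the situation of \cite[Theorem~1]{WA}, whose proof bounds $\|\cP^{-1}\|$.
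\end{remark}

\subsection{Field-of-values analysis without a stability assumption}\label{sec:grid}

Now let $\Omega_0=(0,1)^n$ be divided into cubes of side $h$, where $1/h$ is a power of two. The set of active cells is arbitrary. Extend the grid to $\mathbb{R}^n$ and index its cells by $j\in\mathbb{Z}^n$. Lattice distances are taken in the maximum norm. In this subsection $a^\circ$ and $b^\circ$ also denote the volume forms on $\mathbb{R}^n$.

\begin{assumption}[stable pair]\label{ass:pair}
There is $\beta\in(0,1]$ such that, on the infinite grid, for every compactly supported discrete pressure $q$ there is a compactly supported discrete velocity $\bv\ne0$ with $b^\circ(\bv,q)\ge\beta\,a^\circ(\bv,\bv)^{1/2}\|q\|$.
\end{assumption}

This assumption involves neither the SBM nor the geometry, and it is invariant under scaling. It follows from the ordinary inf-sup condition for uniform meshes of a cube with no-slip walls \cite{BBF}. Indeed, on a cube with at least twice the volume of the support of $q$, removing the mean of $q$ reduces its norm by a factor of at most $\sqrt2$.

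Assign to $j$ the continuous basis functions with nodes in $h(j+[0,1)^n)$, together with any discontinuous pressure basis functions of that cell. Let $\nu$ be their number. A coefficient vector, extended by zero, is then a map $\mathbb{Z}^n\to\mathbb{R}^\nu$.

Let $\Sigma$ be the set of indices of the closed cells that meet $\partial\Omega'$. Call an unknown \emph{interior} if the closed support of its basis function lies in $\Omega'$. All basis functions assigned to an active $j$ with $\dist(j,\Sigma)\ge2$ are interior. The interior rows of $\cA$, $\cP$ and $H$ coincide with those of the operators $\cA_\infty$, $\cP_\infty$ and $H_\infty$ assembled from the volume forms on the infinite grid. These are $\nu\times\nu$ matrices of convolution operators with stencil radius one, independent of $h$. Their entries commute, so determinants and adjugates are defined. We put
\[
L=\det\cA_\infty\,\det\cP_\infty\,\det H_\infty .
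\]

The correction space depends on two positive integers $m$ and $\tau$. Start from the block of all cells of $\Omega_0$. Bisect a block in every direction whenever its side $s$, counted in cells, exceeds $m$ and its distance from $\Sigma$ is at most $2\tau s$. Final blocks with $s>m$ are called \emph{large}; each is entirely active or entirely inactive. Let $Z_m$ consist of the coefficient vectors whose $\nu$ components are, on each large block, polynomials in $j$ of degree less than $m$ in each coordinate. Nothing is imposed on the other blocks.

For invertible $\cA$, define $\cC_mr=w$, where $(w,\zeta)$ is the unique minimiser over $Z_m\times Z_m$ of
\begin{equation}\label{eq:J}
J_r(w,\zeta)=\|r-H\zeta\|_\cH^2+2^m|H\zeta-\cA w|^2 .
\end{equation}

\begin{lemma}[approximation on the lattice]\label{lem:lattice}
Let Assumption~\ref{ass:pair} hold. There is $\tau_0$, depending only on $n$, the element pair and the choice of $\nabla_s$, with the following property. If $\tau\ge\tau_0$ and a coefficient vector $x$ satisfies $Lx(j)=0$ whenever $\dist(j,\Sigma)\ge3\nu+2$, then
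\[
\min_{z\in Z_m}|x-z|\le n\,h^{-n/2}\,2^{-m}|x| .
\]
\end{lemma}

\begin{proof}
Write $\partial_i$ for the forward difference in direction $i$, and $\square_t=\{j:|j|_\infty\le t\}$.

\emph{Step 1: the symbol of $L$.} Let $\hat A$, $\hat B$, $\hat M$ be the Fourier symbols of the volume matrices on $[-\pi,\pi]^n$. For compactly supported $\bv$,
\begin{equation}\label{eq:korn0}
\|\nabla\bv\|^2\le a^\circ(\bv,\bv)\le2\|\nabla\bv\|^2,\qquad\|\nabla\cdot\bv\|^2\le a^\circ(\bv,\bv).
\end{equation}
Let $v_0(j)$ be the coefficient of one velocity component at the vertex assigned to $j$, and let $v_l(j)$, $l\ne0$, be its other coefficients. The Dirichlet energy of this component is equivalent to
\[
\sum_j\Big(\sum_i|\partial_iv_0(j)|^2+\sum_{l\ne0}|v_l(j)-v_0(j)|^2\Big).
\]
Inequalities between translation-invariant forms hold pointwise for their symbols, and the substitution $v_l\mapsto v_l-v_0$ has determinant one. Hence $\det\hat A(\xi)\asymp|\xi|^{2n}$. Also $\det\hat M\asymp1$.

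For $\xi\ne0$ put $\hat S=\hat B\hat A^{-1}\hat B^*$. The last inequality in \eqref{eq:korn0} gives $\hat S\le\hat M$. Assumption~\ref{ass:pair}, Plancherel's identity and the Cauchy--Schwarz inequality give $\int\hat q^*\hat S\hat q\ge\beta^2\int\hat q^*\hat M\hat q$ for all trigonometric polynomials $\hat q$. By density, $\hat S\ge\beta^2\hat M$. Therefore
\begin{equation}\label{eq:symbol}
|\hat L(\xi)|=(\det\hat A)^3\,\det\hat S\,(\det\hat M)^2\asymp|\xi|^{N},\qquad N=6n .
\end{equation}

\emph{Step 2: a difference estimate.} We claim that there is $C_0$ such that, for each $i$ and each integer $t\ge1$,
\begin{equation}\label{eq:param}
\partial_i=G_tL+\Phi_t,\qquad\|\Phi_t\|_{\ell^1}\le C_0/t,
\end{equation}
where $G_t$ and $\Phi_t$ are convolutions with kernels supported in $\square_t$. For bounded $t$ take $G_t=0$.

For large $t$, fix a smooth even function $\chi$ that equals $1$ on $[-\frac14,\frac14]^n$ and is supported in $[-\frac12,\frac12]^n$. Let $g$ be the lattice function with transform
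\[
\hat g(\xi)=(\mathrm e^{\mathrm i\xi_i}-1)\,\bigl(1-\chi(t\xi)\bigr)/\hat L(\xi).
\]
By \eqref{eq:symbol}, $\hat L$ vanishes to order $N$ at the origin, and the derivatives of order $l$ of $1/\hat L$ are $O(|\xi|^{-N-l})$. For a multi-index $|\mu|\le N$, the derivatives of order $n+2$ of the transform of $\partial^\mu g$ are thus $O(|\xi|^{|\mu|-N-n-1})$. They vanish for $|\xi|_\infty<1/(4t)$, so their integrals are $O(t^{N-|\mu|+1})$. Integrating by parts $n+2$ times yields
\begin{equation}\label{eq:g}
|\partial^\mu g(j)|\le Ct^{N-|\mu|-n-1}\qquad\text{for }|j|_\infty\ge t/8 .
\end{equation}

Let $G_t$ have kernel $\chi(j/t)g(j)$, and define $\Phi_t$ by the identity in \eqref{eq:param}. For $|j|_\infty\le t/5$, the kernel of $\Phi_t$ equals the inverse transform of $(\mathrm e^{\mathrm i\xi_i}-1)\chi(t\xi)$, which is $O(t^{-n-1})$. For $|j|_\infty>t/5$ it equals $-L(\chi(\cdot/t)g)$. Expanding the Laurent polynomial $\hat L$ about $\xi=0$ in the variables $\mathrm e^{\mathrm i\xi_l}-1$ gives $L=\sum_{|\mu|=N}L_\mu\partial^\mu$, with finite stencils $L_\mu$. The discrete Leibniz rule and \eqref{eq:g} again give the bound $O(t^{-n-1})$. Summation over $\square_t$ proves \eqref{eq:param}.

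It follows that $\partial_i^m-\Phi_t^m=G'L$ with a kernel $G'$ supported in $\square_{mt}$. Hence, for bounded $f$,
\begin{equation}\label{eq:cauchy}
|\partial_i^mf(j)|\le(C_0/t)^m\|f\|_\infty\qquad\text{if }Lf=0\text{ on }j+\square_{mt}.
\end{equation}

\emph{Step 3: polynomial approximation.} Put $\tau_0=\max\{4\mathrm eC_0,3\nu+2\}$. Let $f$ be a component of $x$, and consider a large active block of side $s$. Take $t=\lfloor\tau s/m\rfloor\ge\tau s/(2m)$. The block is farther than $2\tau s$ from $\Sigma$, so \eqref{eq:cauchy} applies at each of its points.

On a lattice line of the block in direction $i$, interpolate $f$ at the first $m$ points. Newton's remainder formula bounds the error by
\[
\binom sm\max|\partial_i^mf|\le\Big(\frac{\mathrm es}m\cdot\frac{2C_0m}{\tau s}\Big)^m\|f\|_\infty\le2^{-m}\|f\|_\infty .
\]
Let $\pi_i$ be the $\ell^2$ projection, on the block, onto functions that are polynomials of degree less than $m$ in $j_i$. Then
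\[
|f-\pi_1\cdots\pi_nf|\le\sum_i|f-\pi_if|\le n\,s^{n/2}2^{-m}\|f\|_\infty .
\]
Sum the squares over the components and over the large blocks, which contain at most $h^{-n}$ cells in total.
\end{proof}

\begin{theorem}[FOV bounds for every invertible system]\label{thm:grid}
On the Cartesian grid, let Assumption~\ref{ass:pair} hold and let $\cA$ and $\cP$ be invertible. Take $\omega=\frac12$, $\tau\ge\tau_0$ and the correction \eqref{eq:J}. Put
\[
\kappa=\max\{h^{-1},|\cA|,|\cA^{-1}|,|\cP^{-1}|,|H|,|H^{-1}|\}.
\]
If $m\ge12\log_2\kappa+4\log_2(1/\beta)+20$, then
\[
\|I-\cA\cP_m^{-1}\|_\cH\le(1-\beta^2/4)^{1/2}+55\,\kappa^62^{-m/2}\le1-\beta^2/16 .
\]
In particular, \eqref{eq:fov} holds with $\gamma=\beta^2/16$, for every $h$, every set of active cells, every shift and every penalty.
\end{theorem}

\begin{proof}
Let $\|r\|_\cH=1$, $x_0=\frac12\cP^{-1}r$ and $r_1=r-\cA x_0$. Put $\rho=(1-\beta^2/4)^{1/2}$ and $\epsilon=\kappa^62^{-m/2}$, so that $\epsilon\le\beta^2/1024$. A subscript $I$ selects the interior rows.

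\emph{Step 1: comparison with a problem without obstacles.} Let $z=[z_u;z_p]$ be the $H$-orthogonal projection of $H^{-1}r$ onto the span of the interior basis functions. Then $\|z\|_H\le1$ and $(Hz)_I=r_I$.

Choose a cube $\Omega_1$ of grid cells whose interior contains $\overline{\Omega_0}$ and the support of the velocity that Assumption~\ref{ass:pair} provides for $z_p$. Let $\cA_1$, $\cP_1$, $H_1$ be assembled from the volume forms on $\Omega_1$, with no-slip walls. On the span of the interior basis functions, the inner products of $H$ and $H_1$ agree. By \eqref{eq:korn0}, Lemma~\ref{lem:core} applies on $\Omega_1$ with $C_b=1$. Hence
\[
y=\tfrac12\cP_1^{-1}H_1z,\qquad g=z-H_1^{-1}\cA_1y\qquad\text{satisfy}\qquad\|g\|_{H_1}\le\rho .
\]
Let $e$ be the $H_1$-orthogonal projection of $g$ onto the interior span. Let $y'$ collect the coefficients of $y$ at the unknowns of the SBM system. Since the two problems have the same interior rows,
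\begin{equation}\label{eq:interior}
(\cP y')_I=\tfrac12r_I,\qquad(\cA y')_I=(r-He)_I,\qquad\|e\|_H\le\rho .
\end{equation}

\emph{Step 2: an ideal correction.} Define
\[
w_1=y'-x_0,\qquad w_2=\cA^{-1}(r-He)-y',\qquad w^*=w_1+w_2,\qquad\zeta^*=H^{-1}\cA w^* .
\]
Then $r_1-H\zeta^*=r_1-\cA w^*=He$, and so $J_{r_1}(w^*,\zeta^*)\le\rho^2$. By \eqref{eq:interior},
\[
\cP_\infty w_1=0,\qquad\cA_\infty w_2=0,\qquad H_\infty\zeta^*=\cA_\infty(w_1+w_2)
\]
at all $j$ with $\dist(j,\Sigma)\ge2$; for inactive $j$ these identities are trivial. Multiply each identity by the adjugate of the operator on its left and by the other two determinants. These determinants are scalar operators and commute with everything. In the third identity the right-hand side then vanishes by the first two. The operators applied have radius at most $3\nu$, so $Lw^*=L\zeta^*=0$ wherever $\dist(j,\Sigma)\ge3\nu+2$.

\emph{Step 3: approximation of the ideal correction.} We have $|r|\le\kappa^{1/2}$, $|He|\le\kappa^{1/2}$ and $w^*=\cA^{-1}(r-He)-x_0$. Hence $|w^*|\le3\kappa^{3/2}$ and $|\zeta^*|\le3\kappa^{7/2}$. Since $nh^{-n/2}\le3\kappa^{3/2}$, Lemma~\ref{lem:lattice} gives elements of $Z_m$ within Euclidean distance $9\kappa^52^{-m}$ of $w^*$ and of $\zeta^*$. By the triangle inequality, the minimiser $(w,\zeta)$ of $J_{r_1}$ satisfies
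\[
J_{r_1}(w,\zeta)^{1/2}\le\rho+(\kappa^{1/2}+2\kappa\,2^{m/2})\,9\kappa^52^{-m}\le\rho+27\epsilon .
\]
Finally, $r-\cA\cP_m^{-1}r=r_1-\cA w$, and
\[
\|r_1-\cA w\|_\cH\le\|r_1-H\zeta\|_\cH+\kappa^{1/2}|H\zeta-\cA w|\le(1+\epsilon)(\rho+27\epsilon)\le\rho+55\epsilon .
\]
The second inequality of the theorem follows from $\rho\le1-\beta^2/8$.
\end{proof}

\begin{remark}[size of $\kappa$]\label{rem:kappa}
Suppose that one wall of the cube carries a Dirichlet condition. Brenner's Poincar\'e--Friedrichs and Korn inequalities for piecewise $H^1$ fields \cite{Br03,Br04}, applied to the zero extension, give
\begin{equation}\label{eq:brenner}
\|\bv\|^2+\|\nabla\bv\|^2\le C\bigl(\|\varepsilon(\bv)\|^2+h^{-1}\|\bv\|_{\Gamma'}^2\bigr),\qquad\bv\in V_h,
\end{equation}
with $C$ depending only on $n$. Let $A_P=A_0$ be the energy matrix, and let $|\bd|/h$ and $\alpha h$ be bounded. Then $\cP$ is always invertible and $\kappa\le C\max\{h^{-2},|\cA^{-1}|\}$. Thus $m=O(\log(1/h))$ suffices whenever $|\cA^{-1}|$ grows at most polynomially in $1/h$, even if the discretisation is not uniformly stable.
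\end{remark}

\begin{corollary}[inexact velocity block]\label{cor:inexact}
In either theorem let $A_P=A_0$, and write $\beta$ for $\beta_1$ in the case of Theorem~\ref{thm:strip}. In the application of $\cP^{-1}$, replace $A_0^{-1}$ by a matrix $G$ with
\[
\|I-GA_0\|_{A_0}\le\frac{\beta^2}{16(1+C_b)^2},
\]
where $C_b$ is the continuity constant of $b_1$. Then \eqref{eq:contr} and \eqref{eq:fov} still hold with $\gamma=\omega\beta^2/8$, after increasing $m$ by an amount independent of $h$.
\end{corollary}

\begin{proof}
For $\|r\|_\cH=1$ the velocity part of $x_0$ has norm at most $\omega(1+C_b)$. The inexact solve therefore adds to $x_0$ a vector $\delta=[\delta_u;0]$ with $\|\cA_0\delta\|_\cH\le(1+C_b)\|\delta\|_H\le\omega\beta^2/16$, where $\cA_0$ is defined in \eqref{eq:ref}.

In both proofs keep $w_1$ unchanged. In Theorem~\ref{thm:strip}, replace $y$ by $y+\delta$ in $w_2$. In Theorem~\ref{thm:grid}, replace $y'$ by $y'+\delta$ in $w_2$, and subtract from $e$ the interior projection of $H^{-1}\cA_0\delta$. This preserves $(\cA w_2)_I=0$, because $\cA$ and $\cA_0$ have the same interior rows. In each case the leading term, which was at most $1-\omega\beta^2/4$, grows by at most $\omega\beta^2/16$. The remainder grows by a bounded factor.
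\end{proof}

For the energy matrix, the inner solver thus acts on a symmetric positive-definite matrix, and the accuracy it needs does not depend on the shift or the penalty.

\section{Implementation details}\label{sec:impl}

We take $A_0$ to be the energy matrix. For the dimension counts we assume that $\partial\Omega'$ lies within $O(h)$ of a fixed finite union of compact Lipschitz hypersurfaces.

\subsection{Strip correction}

Let the columns of $W$ and $Y$ be the nodal bases of $W_m$ and $W_{m^2}$. The minimiser in \eqref{eq:Cstrip} is $W\bar w$, where
\[
\begin{bmatrix}Y^THY&Y^T\cA W\\W^T\cA^TY&0\end{bmatrix}\begin{bmatrix}\bar y\\\bar w\end{bmatrix}=\begin{bmatrix}Y^Tr\\0\end{bmatrix}.
\]
This system is sparse and symmetric, and its order is $O(h^{1-n})$ for fixed $m$. In the $H$-norm its off-diagonal block has norm at most $K$ and inf-sup constant at least $1/(2K)$, by Step~1 of the proof of Theorem~\ref{thm:strip}. On $W_{m^2}$, Assumption~\ref{ass:stable}(a) and inverse estimates give $cm^{-4}|x|^2\le\|x\|_H^2\le C|x|^2$.

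The spectrum of the system therefore lies in two intervals that exclude the origin and do not depend on $h$. A fixed polynomial in the matrix approximates its inverse to any prescribed accuracy. Such an approximation perturbs the bound in Theorem~\ref{thm:strip} by an arbitrarily small amount. The correction then costs $O(h^{1-n})$ operations, against the $O(h^{-n})$ of one product with $\cA$.

\subsection{Polynomial correction}

A bisected block of side $s$ lies within $O(sh)$ of the hypersurfaces, so there are $O((sh)^{1-n})$ such blocks. Summing over dyadic $s>m$ gives $O((mh)^{1-n})$ final blocks if $m\le1/h$. Each carries at most $\nu m^n$ basis vectors. Hence
\[
\dim Z_m=O(m\,h^{1-n}),
\]
a bound that is trivial for $m>1/h$. For the smallest $m$ allowed by Theorem~\ref{thm:grid}, this is $O(h^{1-n}\log\kappa)$.

Up to a constant, \eqref{eq:J} equals $\zeta^TH\zeta-2\zeta^Tr+2^m|H\zeta-\cA w|^2$, so no inverse of $H$ is needed. The minimiser solves a symmetric positive-definite system in which only nearby blocks interact. Transfers to and from $Z_m$ cost $O(mh^{-n})$ operations by sum factorisation. Even a dense factorisation of the system costs only $O(m^3h^{-3(n-1)})$ operations, which is $m^3$ times the standard nested dissection bound for the velocity block. The weight $2^m$ makes the system ill conditioned, and Theorem~\ref{thm:grid} is a statement in exact arithmetic.

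\section{The circular obstacle}\label{sec:disc}

We now show why small shifts and coercivity cannot be retained under Cartesian refinement.

\subsection{Setup}

Let $\Omega$ be the unit square with a closed interior disc removed, and let at least one wall carry a Dirichlet condition. A cell is active if it does not meet the disc. We use the forms \eqref{eq:forms} with $\mathbb{Q}_k$ velocities, closest-point shifts, and $\alpha=\alpha_0/h$ for a fixed $\alpha_0\ge0$. The pressure space contains the piecewise constants or the continuous bilinear functions.

Choose the horizontal grid line $x_2=Y$ that lies between $h$ and $2h$ below the top of the disc. To the right of the top, the circle descends from height $Y$ to height $Y-h$ over a length of order $\sqrt h$, with slope $O(\sqrt h)$. The faces of that line above this arc belong to $\Gamma'$. On any fixed number of them near the left end, $\bd/h\to(0,0)$ as $h\to0$. Near the right end, $\bd/h\to(0,-1)$. In particular, the condition $|\bd|\le Ch^{1+\zeta}$ fails.

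For $\delta\in\{0,1\}$, define the \emph{flat model} by the unit grid on the half-plane $\{(x,y):y>0\}$, with $\bd=(0,-\delta)$ and penalty $\alpha_0$. In two dimensions the forms are invariant under scaling, if pressures are scaled by $1/h$. Any compactly supported discrete functions of the flat model can therefore be placed above the corresponding faces for all small $h$. The values of the forms then converge to their flat values as $h\to0$.

\subsection{Loss of coercivity}

\begin{proposition}[indefinite velocity block]\label{prop:coercive}
For every $k\ge2$, every $\alpha_0\ge0$ and both choices of $\nabla_s$, the symmetric part $A_s$ of $A$ is indefinite for all sufficiently small $h$.
\end{proposition}

\begin{proof}
In the flat model take $\bv=(\varphi(x)f(y),0)$, where $\varphi$ is the hat function of height one and integer half-width $R$. Let $f$ be quadratic on $[0,1]$, linear on $[1,R+1]$, continuous, and zero for $y\ge R+1$. Write $f(-\delta)$ for the extrapolated value of the quadratic. As $R\to\infty$, both choices of $\nabla_s$ give $a(\bv,\bv)=\frac{2R}3E_\delta(f)+O(1)$, where
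\[
E_\delta(f)=\int_0^1(f')^2\,dy+f'(0)\bigl(f(0)+f(-\delta)\bigr)+\alpha_0f(-\delta)\bigl(f(0)-\delta f'(0)\bigr).
\]
Direct evaluation gives
\[
E_0(1-4y+3y^2)=\alpha_0-4,\qquad E_1(5+4y-6y^2)=16-5\alpha_0 .
\]
For every $\alpha_0$, at least one of these numbers is negative. Fix $R$ so large that the corresponding $a(\bv,\bv)$ is negative, and let $h\to0$. Non-zero interior functions give positive values.
\end{proof}

On these grids $\operatorname{diag}(A_s^{-1},M^{-1})$ therefore does not define an inner product. At high degree, passing to the energy inner product does not restore the FOV bound.

\subsection{The uncorrected preconditioner}

\begin{proposition}[failure of the FOV bound]\label{prop:fov}
Let $A_0$ be the energy matrix and $A_P=A$. There is $k_0$ such that, for every $k\ge k_0$, every $\alpha_0\ge0$ and all sufficiently small $h$, some coefficient vector $w$ satisfies $\langle\cA w,\cP w\rangle_\cH<0$. Thus either $\cP$ is singular or the field of values of $\cA\cP^{-1}$ meets the open left half-plane.
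\end{proposition}

\begin{proof}
For $w=[\bu;p]$,
\begin{equation}\label{eq:pairing}
\langle\cA w,\cP w\rangle_\cH=\|A\bu+B_1^Tp\|_{A_0^{-1}}^2-b_2(\bu,p).
\end{equation}
Work in the flat model with $\delta=1$, and put $\sigma(\bu,p)=2\nabla_s\bu-pI$. If $\bu^F=0$, then $b_2(\bu,p)=-\int p\,\nabla\cdot\bu$, and $A\bu+B_1^Tp$ is the functional
\[
\mathcal R(\bv)=\int_{y>0}\sigma:\nabla\bv-\int_{y=0}(\sigma\bn')\cdot\bv .
\]

\emph{Step 1: a smooth Stokes solution.} Let $F=x/(x^2+(y+1)^2)$, which is harmonic for $y\ge0$, and let $\mathbf U=\frac12y\nabla F-(0,F)$. Then $\Delta\mathbf U=\nabla F_y$ and $\nabla\cdot\mathbf U=-\frac12F_y$. Take $P=F_y$ for the regular gradient and $P=\frac12F_y$ for the symmetric one. In both cases
\[
\nabla\cdot\sigma(\mathbf U,P)=0,\qquad c_0:=-\int_{y>0}P\,\nabla\cdot\mathbf U\in(0,\infty).
\]
Cut off $(\mathbf U,P)$ smoothly between the radii $R/2$ and $R$. At radius $R$ we have $\mathbf U=O(R^{-1})$ and $P=O(R^{-2})$, with one more power of decay for each derivative. The divergence of the new stress is thus $O(R^{-3})$. Integration by parts and Friedrichs' inequality on $[-R,R]\times[0,R]$ give
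\[
|\mathcal R(\bv)|\le CR^{-1}\bigl(\|\nabla\bv\|+\|\bv\|_{\{y=0\}}\bigr).
\]
Also, $-\int P\,\nabla\cdot\mathbf U$ for the truncated fields tends to $c_0$ as $R\to\infty$.

\emph{Step 2: discretisation.} Interpolate the truncated fields on a grid of size $\eta\le1$, with bilinear velocity and piecewise constant or bilinear pressure. For fixed $R$ the stress changes uniformly by $O(\eta)$. Rescale this grid to unit size, and call the result $(\bu_0,p)$. In the first row of cells, subtract from $\bu_0$ the function
\[
\bu_0^F(x)\,\bigl((1-y)/2\bigr)^k .
\]
It is piecewise in $\mathbb{Q}_k$ and vanishes at $y=1$, and the resulting velocity $\bu$ has $\bu^F=0$. The gradient changes by $O(k2^{-k})$.

Given $\epsilon>0$, choose first $R$, then $\eta$, and then $k_0$. For all $k\ge k_0$ we obtain compactly supported discrete fields with
\[
b_2(\bu,p)\ge c_0/2,\qquad|\mathcal R(\bv)|\le\epsilon\bigl(\|\nabla\bv\|+\|\bv\|_{\{y=0\}}\bigr),
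\]
where the norms are taken over a fixed rectangle and its lower side.

\emph{Step 3: transfer to the disc.} Place these fields on the grid around the disc. Only a fixed number of test basis functions is involved. By \eqref{eq:brenner}, whose constant does not depend on $k$, the right-hand side of \eqref{eq:pairing} is at most $C\epsilon^2-c_0/2+o(1)$ as $h\to0$. Here $C$ is absolute, so it suffices to fix $\epsilon$ with $C\epsilon^2<c_0/2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

A boundary correction extends the FOV theory of block-preconditioned SBM--Stokes systems to shifts comparable with the mesh size and to non-coercive velocity blocks. For uniformly stable discretisations satisfying the Hardy inequality, a fixed number of cell layers suffices. On uniform Cartesian grids with a stable pair, a graded polynomial space gives a convergence factor that depends only on that pair, for every invertible system. The disc shows that the earlier hypotheses fail under ordinary grid refinement.

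We have not proved that the SBM is uniformly stable, or polynomially conditioned, for shifts of order $h$; the size of either correction depends on how well conditioned the system is. Proposition~\ref{prop:fov} concerns large degrees, and it rules out a FOV bound rather than fast convergence of the uncorrected iteration. The constants are not optimised and we report no computations, so the strip widths and polynomial degrees needed in practice remain to be determined.

\end{document}
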